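# Certifying Causal Verdicts from a Single Opaque Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of a ranking system is expected to end in a causal verdict: the protected attributes either moved people in the list or did not. Ferrara, Abrate, Vitale, and Bonchi derive such a verdict from two independence statements. Their argument needs causal faithfulness and the exact population law. We ask what can be concluded without faithfulness, from the one list that an auditor sees.

We study rankers that maximize an arbitrary listwise objective plus individual bonuses that depend on the protected attributes. For every such ranker, conditional independence holds if and only if the list is counterfactually invariant, and we find the best constants in this equivalence. Our main result concerns a single list of $n$ individuals. If the objective contains some noise, passing a linear-time audit certifies that the mean absolute counterfactual effect in that list is $O(n^{-1/2})$. An effect of size $\delta$ goes unnoticed with probability $O(\delta^{-1/2}n^{-1/4})$, and no audit improves this order in the worst case.

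## 1 INTRODUCTION

When a hiring or lending list is challenged, the relevant question is counterfactual: where would each person stand if only their protected attribute were different? An auditor who cannot query the ranker has to answer it from the task-relevant features $X$, the protected attributes $Z$, and the positions $R$.

Ferrara et al. [10] address this problem with Condor, a test of $Z \perp\!\!\!\perp R \mid X$ based on a Protected Attribution Score (PAS). Their Theorem 1 maps the truth values of this statement and of $Z\perp\!\!\!\perp R$ to four causal conclusions. Its proof infers the absence of open paths from independence, which is the faithfulness assumption. The theorem also gives no effect sizes and no conclusion from finite data. Their convergence result assumes i.i.d. observations, whereas the positions in a list are dependent.

In this paper, we replace faithfulness by a structural assumption: the ranker solves an optimization problem in which $Z$ enters through individual bonuses. The rest of the objective is unrestricted, so changing one person's attribute may move everyone else in either direction. Our contributions are:

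**(1) The causal table without faithfulness.** We prove the four-case table for every ranker in this class, as a two-sided inequality whose upper constants are attained (Theorem 1). Two conclusions of [10] fail without faithfulness, and we correct them.

**(2) A certificate from one list.** Let $A$ be the observed residual association between attributes and positions. Let $\Delta$ be the mean absolute counterfactual effect in the audited list. Our main result (Theorem 2) is

$$\mathbb P(A\le a\ \text{ and }\ \Delta\ge\delta)\ \le\ \frac{9a}{\delta}+6\left(\frac{K}{\delta\sqrt n}\right)^{1/2},$$

where $K$ depends only on the bonus-to-noise ratio and on the spread of the bonus strengths.

**(3) Optimality.** We prove a matching lower bound for all audits, simultaneously in $n$, $\delta$, and the noise parameter $L\ge1$ (Theorem 3).

**(4) A causal guarantee for the PAS.** For the score exactly as computed in [10], a small value implies a small counterfactual effect (Theorem 4). This is a finite-sample converse to their null-alignment theorem.

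## 2 RELATED WORK

Apart from [10], the closest work concerns faithfulness and causal inference under interference.

**Faithfulness and conditional independence.** Faithfulness holds for almost all discrete Bayesian networks [12]. Boeken, Forré, and Mooij [3] show that it holds on an open dense set of nonparametric ones. Such results do not cover a specified mechanism, and faithfulness alone does not give uniformly valid conclusions [18]. Conditional independence tests with uniform guarantees [15, 21] assume independent observations and measure statistical dependence. Earlier causal analyses of rankings model individual scores [22, 23].

**Interference.** For a binary attribute, $A$ is a weighted Horvitz–Thompson statistic, and $\Delta$ is a weighted version of the assignment-conditional effect of Sävje, Aronow, and Hudgens [20]. They prove consistency for the expected effect when a unit shares interference with $o(n)$ others on average. In a ranking, this number can be $n$. Other analyses use a known interference graph [11], a finite-dimensional price [13], or effects of one sign [7].

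Under arbitrary interference, one can estimate contrasts of attributable effects [8, 19] and bound the number of affected units from below [9]. The examples in [9] suggest that upper bounds need further assumptions. To our knowledge, no root-$n$ upper bound on realized individual effects was known for interference generated by a general optimization problem.

**Borrowed techniques.** Lemma 1 is the weak monotonicity of affine maximizers from mechanism design [17]. Controlling an optimizer through concentration of the optimal value is standard for spin glasses [16]. Excluding near-ties by a small change of measure follows the ideas of [2, 6]. Our lower bound adapts the random polytope with which Nazarov [14] matched Ball's bound [1] on Gaussian surface area. The main new device is the self-damping ranker in the proof of Theorem 2.

## 3 PRELIMINARIES

There are $n\ge4$ individuals, with features $\mathbf X=(X_1,\dots,X_n)$ and protected attributes $\mathbf Z=(Z_1,\dots,Z_n)$. A *list* is a permutation $\sigma$ of $[n]$, where $\sigma(i)$ is the position of $i$. The ranker may use a hidden state $H$, such as noise or training data. All spaces are standard Borel and all maps are measurable.

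We assume throughout that, **given $(\mathbf X,H)$, the $Z_i$ are independent with laws $p_i=P(\cdot\mid X_i)$.** The law of $(\mathbf X,H)$ is arbitrary.

We write $r_{\mathbf z}$ for the output when the attributes are set to $\mathbf z$ and $(\mathbf X,H)$ is held fixed. The auditor sees $\mathbf X$, $\mathbf Z$, and $r=r_{\mathbf Z}$. Let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$. The ranker is *blind* if $r_{\mathbf Z}=r_{\mathbf Z'}$ almost surely, that is, if $r$ is almost surely a function of $(\mathbf X,H)$. Otherwise we write $Z\to R$.

**DEFINITION 1 (BONUS RANKER).** *A bonus ranker outputs a maximizer of*

$$J_{\mathbf z}(\sigma)=D(\sigma)+\sum_{i=1}^n b_i\,u(X_i,z_i,\sigma(i)).$$

*The bonus $u$ is a fixed real function. The strengths $b_i>0$, the listwise term $D$, and a total order used to break ties are functions of $(\mathbf X,H)$. The value $D(\sigma)=-\infty$ marks an infeasible list, and at least one list is feasible.*

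The term $D$ can encode relevance, feature diversity, or hard constraints. Every blind ranker is obtained by making only one list feasible. Define the centered total bonus

$$\Xi_{\mathbf z}(\sigma)=\sum_{i=1}^n\xi_i(z_i,\sigma(i)),\qquad \xi_i(z,j)=u(X_i,z,j)-\int u(X_i,z',j)\,p_i(dz').$$

Suppose that $\mathbf z$ and $\mathbf z'$ differ only in coordinate $i$, and put $g(\sigma)=u(X_i,z_i',\sigma(i))-u(X_i,z_i,\sigma(i))$. Then

$$J_{\mathbf z'}=J_{\mathbf z}+b_i\,g,\qquad \Xi_{\mathbf z'}=\Xi_{\mathbf z}+g. \tag{1}$$

**LEMMA 1 (EXCHANGE).** *If $r_{\mathbf z'}\ne r_{\mathbf z}$, then $g(r_{\mathbf z'})>g(r_{\mathbf z})$. In particular, individual $i$ changes position.*

*Proof.* We have $J_{\mathbf z}(r_{\mathbf z})\ge J_{\mathbf z}(r_{\mathbf z'})$ and $J_{\mathbf z'}(r_{\mathbf z'})\ge J_{\mathbf z'}(r_{\mathbf z})$. At least one inequality is strict, since the tie-breaking order is the same in both problems. Add them and use (1). □

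**DEFINITION 2 (RESIDUAL SCORE AND DIRECT EFFECT).** *Take $\mathbf z=\mathbf Z$ and $z_i'=z$ in (1), and let $e_i(z)=g(r_{\mathbf z'})-g(r)\ge0$. The residual score and the realized direct effect are*

$$A=\frac1n\,\Xi_{\mathbf Z}(r),\qquad \Delta=\frac1n\sum_{i=1}^n\int e_i(z)\,p_i(dz).$$

**DEFINITION 3 (REGULARITY).** *A bonus ranker is $(L,\Lambda)$-regular if $u$ takes values in $[0,1]$, all $b_i\in[1,\Lambda]$, and, conditionally on $(\mathbf X,\mathbf b)$,*

$$\mathrm{TV}\big(\mathrm{law}(D),\ \mathrm{law}(D+t\,\Xi_{\mathbf z})\big)\le L\,t\sqrt n\qquad\text{for all }\mathbf z\text{ and all }t\ge0.$$

*We set $K=(1+4L)\Lambda$.*

Rescaling the objective does not change the ranker, so the lower bound $1$ on the strengths only fixes the unit.

**Running example.** Let $u(x,z,j)=h(z)w(j)$, where $h$ and the position weight $w$ take values in $[0,1]$. Let

$$D(\sigma)=D_0(\sigma)+\sum_i N_i\,w(\sigma(i)),$$

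where $D_0$ is arbitrary and the $N_i$ are i.i.d. $\mathcal N(0,\varsigma^2)$, independent of $(\mathbf X,\mathbf b,D_0)$. Adding $t\Xi_{\mathbf z}$ shifts the noise by a vector of length at most $t\sqrt n$. Hence Definition 3 holds with $L=1/(\varsigma\sqrt{2\pi})$.

If $w$ is strictly decreasing and $D_0(\sigma)=\sum_i f(X_i)w(\sigma(i))$, the ranker sorts by $f(X_i)+b_ih(Z_i)+N_i$. This is the score model of [10], with Gaussian noise and a bounded protected term.

For any $D_0$, let $R_i(z)$ be the position of $i$ when only $Z_i$ is set to $z$. Then

$$e_i(z)=|h(z)-h(Z_i)|\cdot|w(R_i(z))-w(r(i))|.$$

For instance, take $Z_i\in\{0,1\}$ with $p_i(1)\in[\pi,1-\pi]$, $h(z)=z$, and $w(j)=1-j/n$. Flipping a person's attribute then moves that person by at most $n\Delta/\pi$ positions, on average over the list.

**Standard tools.** We use three facts from [4].

- **(T1)** If a function $f$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\operatorname{Var}f\le nc^2/4$ and $\mathbb P(f-\mathbb Ef\ge t)\le e^{-2t^2/(nc^2)}$.
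- **(T2)** A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$.
- **(T3)** For uniform sign vectors $V_1,\dots,V_M$, we have $\mathbb E\max_l\langle y,V_l\rangle\le\|y\|_2\sqrt{2\log M}$.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $r$, $r_{\mathbf z}$ | Observed and counterfactual lists |
| $D$, $u$, $b_i$ | Listwise term, bonus, and bonus strengths |
| $\Xi_{\mathbf z}$, $A$ | Centered total bonus and residual score |
| $\Delta$ | Realized direct effect |
| $L$, $\Lambda$, $K$ | Regularity constants |

## 4 THE PREFIX AUDIT

The score $A$ involves the bonus $u$, which the auditor may not know. For $Z_i\in[m]$, the following audit covers all bonuses $h(z)w(j)$ with nonincreasing $w$ at once.

**Intuition.** Under a blind ranker, each top-$k$ set has roughly the group counts that its members' features predict. The audit looks for the largest departure from this prediction.

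**Formalization.** Let $\mathbf 1_z\in\mathbb R^m$ be the indicator vector of group $z$. For a level $\alpha\in(0,1)$, define

$$C(\sigma)=\frac1{2n}\max_{k\le n}\Big\|\sum_{i:\,\sigma(i)\le k}(\mathbf 1_{Z_i}-p_i)\Big\|_1,\qquad c_\alpha=\frac{\sqrt m+\sqrt{\log(1/\alpha)/2}}{\sqrt n}.$$

> **Algorithm 1: Prefix audit**
> **Input:** list $r$, attributes $\mathbf Z$, laws $p_1,\dots,p_n$, level $\alpha$.
> 1. Scan the list from the top, accumulating the vectors $\mathbf 1_{Z_i}-p_i$.
> 2. Compute $C(r)$ from the largest partial sum.
> 3. **Return** *pass* if $C(r)\le c_\alpha$, and *fail* otherwise.

### 4.1 Characterization

**Domination.** Let $u=h(z)w(j)$, with $h$ and $w$ valued in $[0,1]$ and $w$ nonincreasing. Then

$$A\le C(r). \tag{2}$$

Indeed, write $w(j)=\sum_{k\ge j}\lambda_k$, with $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. If $S_k$ is the $k$-th partial sum in Algorithm 1, then $nA=\sum_k\lambda_k\langle h,S_k\rangle$. The entries of $S_k$ sum to zero, so $\langle h,S_k\rangle\le\|S_k\|_1/2$.

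**Kernel bonuses.** For bonuses in a reproducing kernel Hilbert space, $\sqrt{\mathrm{PAS}}$ plays the role of $C(r)$ in (2), up to the error made in residualizing $Z$. This covers continuous attributes (Theorem 4 in the Appendix).

### 4.2 Statistical Calibration

As in conditional randomization [5], we compare the list with the one produced from redrawn attributes. For *every* ranker,

$$\mathbb P\big(C(r_{\mathbf Z'})>c_\alpha\big)\le\alpha. \tag{3}$$

To prove this, condition on $(\mathbf X,H,\mathbf Z')$, which fixes the list. Each coordinate of the partial sums is then a martingale. Doob's $L^2$ inequality and Cauchy–Schwarz give

$$\mathbb E[nC]\le\sum_{z=1}^m\Big(\sum_i p_i(z)\Big)^{1/2}\le\sqrt{mn}.$$

Changing one $Z_i$ changes $nC$ by at most $1$, so (T1) gives (3). In particular, a blind ranker fails with probability at most $\alpha$.

Estimates of the $p_i$ with average total variation error at most $\eta$ change $C$ by at most $\eta$. The threshold $c_\alpha+\eta$ then keeps the level, and passing implies $A\le c_\alpha+2\eta$.

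### 4.3 Computational Complexity

Given the $p_i$, Algorithm 1 takes $O(nm)$ time. It uses no resampling and no queries to the ranker.

## 5 CAUSAL INTERPRETATION

We begin with the population law. Choose $I$ uniformly from $[n]$, independently of everything else, and put $(X,Z,Z',R)=(X_I,Z_I,Z'_I,r(I))$. Following [10], consider the statements

**S1:** $Z\perp\!\!\!\perp R$;  **S2:** $Z\perp\!\!\!\perp R\mid X$.

Let $q_{x,z}$ be the law of $R$ given $X=x$ and $Z=z$. Define

$$\varepsilon=\mathbb E\,\mathrm{TV}(q_{X,Z},q_{X,Z'}),\qquad \delta_{\rm own}=\mathbb P(R_I(Z')\ne R),\qquad \delta_{\rm all}=\mathbb P(r_{\mathbf Z'}\ne r_{\mathbf Z}).$$

The first quantity is observational and vanishes exactly under S2. The other two are counterfactual.

**THEOREM 1.** *Every bonus ranker, regular or not, satisfies*

$$\varepsilon\le\delta_{\rm own}\le(n-1)\,\varepsilon,\qquad \delta_{\rm all}\le n(n-1)\,\varepsilon,$$

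*and both upper constants are attained. Moreover:*

- *(I) $S1\wedge S2$ implies that the ranker is blind.*
- *(II) $S1\wedge\neg S2$ implies $Z\to R$, and this case occurs.*
- *(III) $\neg S1\wedge S2$ implies that the ranker is blind and that $X$ is associated with both $Z$ and $R$.*
- *(IV) $\neg S1\wedge\neg S2$ implies $Z\to R$.*

*Proof.* Given $X$, the pair $(Z,Z')$ is independent of $I$, $\mathbf X$, $H$, and the other individuals' attributes, taken jointly. Hence we may take $q_{x,z}$ to be the law of $R_I(z)$ given $X=x$. The coupling inequality gives $\varepsilon\le\delta_{\rm own}$.

Fix $x,z,z'$, and put $\varphi(j)=u(x,z',j)-u(x,z,j)$. Let $\nu(j)\in\{0,\dots,n-1\}$ count the positions at which $\varphi$ is strictly smaller than $\varphi(j)$. On $\{X=x\}$, Lemma 1 gives

$$\mathbf 1\{R_I(z')\ne R_I(z)\}\le\nu(R_I(z'))-\nu(R_I(z)).$$

The conditional mean of the right side is at most $(n-1)\mathrm{TV}(q_{x,z},q_{x,z'})$. Averaging gives $\delta_{\rm own}\le(n-1)\varepsilon$.

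Next, pass from $\mathbf Z$ to $\mathbf Z'$ one coordinate at a time. Step $i$ has the law of redrawing only $Z_i$. By Lemma 1, it changes the list only if it moves $i$. A union bound gives $\delta_{\rm all}\le n\delta_{\rm own}$.

For equality, let $X_i=i$, let the $Z_i$ be fair bits, and let $H$ be uniform on $[n-1]$. Allow only the two lists that put individual 1 at position $H$ or $H+1$, with the others in index order. Set $u(1,z,j)=(1-2z)j$, and set all other bonuses to zero. Then $q_{1,1}$ and $q_{1,0}$ are uniform on $\{1,\dots,n-1\}$ and $\{2,\dots,n\}$, respectively. Thus

$$\varepsilon=\frac1{2n(n-1)},\qquad\delta_{\rm own}=\frac1{2n},\qquad\delta_{\rm all}=\frac12.$$

A blind ranker has $\delta_{\rm own}=0$. The inequalities therefore show that S2 is equivalent to blindness, which gives the verdict in all four cases. In (III), S2 together with either $Z\perp\!\!\!\perp X$ or $X\perp\!\!\!\perp R$ would imply S1.

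To realize (II), take fair bits $Z_i$ and independent standard Gaussians $G_i$. Put $X_i=G_i-Z_i$ and sort by $X_i+Z_i$. The list depends only on the $G_i$, so S1 holds. Flipping $Z_i$ at fixed $\mathbf X$ changes the list with positive probability, so S2 fails. □

If $Z$ has no causes, as assumed in [10], case (III) reads $Z\to X\to R$. Two other conclusions of [10] need faithfulness. Case (II) is declared impossible there. In case (I), $Z$ is declared unrelated to $X$, but $Z$ may cause a coordinate of $X$ that the ranker ignores.

Some restriction on the ranker is necessary. With $X_i=i$ and fair bits $Z_i$, output the identity list or its reversal according to the parity of $\sum_iZ_i$. Both S1 and S2 hold, although every flip reverses the list.

We now turn to a single list. It cannot certify a small *expected* effect, because a ranker may toss a hidden coin and ignore $\mathbf Z$ on heads. It can, however, certify the realized effect.

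**THEOREM 2 (SINGLE-LIST CERTIFICATE).** *For every $(L,\Lambda)$-regular bonus ranker, every $a\ge0$, and every $\delta>0$,*

$$\mathbb P(A\le a\ \text{ and }\ \Delta\ge\delta)\le\frac{9a}{\delta}+6\left(\frac{K}{\delta\sqrt n}\right)^{1/2}.$$

*Proof.* We show that, for every $s>0$,

$$\mathbb P(nA\le s,\ \Delta\ge\delta)\le\frac{9s}{n\delta}+\frac{K\sqrt n}{s}. \tag{4}$$

The theorem follows by taking $s=na+\tfrac13(Kn^{3/2}\delta)^{1/2}$. We may assume $s\ge\Lambda\sqrt n\ge2$, since otherwise the right side of (4) exceeds $1$.

We build a second ranker that weakens its bonus whenever its own score is large. We show that it has a small expected effect. We then show that it usually agrees with the true ranker on all the counterfactuals that enter $\Delta$. In Steps 1–4, we condition on $(\mathbf X,H)$.

**Step 1: The self-damping ranker.** Extend functions of lists linearly to probability distributions $\mu$ on feasible lists. Put

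$$\tau(x)=\min\Big\{\frac12,\ \frac{(x-2s)_+}{2s}\Big\},\qquad T(x)=\int_{-\infty}^x\tau(y)\,dy.$$

The function $\tau$ is nondecreasing and $1/(2s)$-Lipschitz. It vanishes up to $2s$ and equals $1/2$ from $3s$ onward.

Let $\mu_{\mathbf z}$ maximize the concave function $J_{\mathbf z}(\mu)-T(\Xi_{\mathbf z}(\mu))$. If $\Xi_{\mathbf z}(r_{\mathbf z})\le2s$, the point mass at $r_{\mathbf z}$ is a maximizer, and we choose it. Otherwise we choose the maximizer of least Euclidean norm, which is a measurable choice. Write

$$B_{\mathbf z}=\Xi_{\mathbf z}(\mu_{\mathbf z}),\qquad t_{\mathbf z}=\tau(B_{\mathbf z}).$$

By the first-order condition, $\mu_{\mathbf z}$ also maximizes the linear function $J_{\mathbf z}-t_{\mathbf z}\Xi_{\mathbf z}$.

**Step 2: Lemma 1 almost survives damping.** Let $\mathbf z,\mathbf z'$ and $g$ be as in (1), so that $|g|\le1$. Abbreviate the corresponding quantities by $\mu,t,B$ and $\mu',t',B'$. Adding the two linear optimality inequalities and using (1) gives

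$$(b_i-t')\,[g(\mu')-g(\mu)]\ \ge\ (t'-t)\,[\Xi_{\mathbf z}(\mu')-\Xi_{\mathbf z}(\mu)].$$

Put $x=B'-B$. The bracket on the right equals $x-g(\mu')$. Also, $t'-t=\kappa x$ for some $\kappa\in[0,1/(2s)]$. The right side is therefore

$$\kappa x\,(x-g(\mu'))\ge-\frac\kappa4\ge-\frac1{8s}.$$

Since $b_i-t'\ge1/2$, we conclude that

$$g(\mu')-g(\mu)\ge-\frac1{4s}. \tag{5}$$

**Step 3: The damped effect.** Let $\mathbf Z^i$ be $\mathbf Z$ with $Z_i$ replaced by $Z_i'$. Let $g_i(\sigma)=\xi_i(Z_i',\sigma(i))-\xi_i(Z_i,\sigma(i))$, which is the function $g$ of (1) for this pair. Define

$$Q=\sum_{i=1}^n\mathbb E\Big[g_i(\mu_{\mathbf Z^i})-g_i(\mu_{\mathbf Z})+\frac1{4s}\ \Big|\ \mathbf Z\Big].$$

By (5), $Q\ge0$. Since $Z_i'$ is independent of $\mu_{\mathbf Z}$ and $\xi_i$ is centered, we have $-\sum_i\mathbb E\,g_i(\mu_{\mathbf Z})=\mathbb EB_{\mathbf Z}$. Exchanging $Z_i$ and $Z_i'$ shows that $\mathbb E\,g_i(\mu_{\mathbf Z^i})=-\mathbb E\,g_i(\mu_{\mathbf Z})$. Hence

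$$\mathbb EQ=2\,\mathbb EB_{\mathbf Z}+\frac n{4s}. \tag{6}$$

**Step 4: Either a low score is unlikely or the damped effect is small.** Define

$$U=2\Big[\max_\sigma J_{\mathbf Z}(\sigma)-\max_\sigma\big(J_{\mathbf Z}-\tfrac12\Xi_{\mathbf Z}\big)(\sigma)\Big].$$

Evaluating the second objective at $r$ gives $U\le nA$. If $B_{\mathbf Z}>3s$, then $t_{\mathbf Z}=1/2$, so $\mu_{\mathbf Z}$ attains the second maximum and $B_{\mathbf Z}\le U$. In all cases, $B_{\mathbf Z}\le\max\{3s,U\}$.

By (1), changing one attribute changes $U$ by at most $4\Lambda$. Thus (T1) gives $\operatorname{Var}U\le4\Lambda^2n$, and

$$\mathbb E(U-\mathbb EU)_+=\mathbb E(\mathbb EU-U)_+\le\Lambda\sqrt n.$$

There are two cases.

- If $\mathbb EU>2s$, then $\mathbb P(nA\le s)\le\mathbb P(\mathbb EU-U>s)\le\Lambda\sqrt n/s$.
- If $\mathbb EU\le2s$, then $B_{\mathbf Z}\le3s+(U-\mathbb EU)_+$, so $\mathbb EB_{\mathbf Z}\le4s$. By (6) and $n\le s^2$, we get $\mathbb EQ\le9s$.

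Apply Markov's inequality in the second case, and average over $(\mathbf X,H)$. This gives

$$\mathbb P(nA\le s,\ Q\ge n\delta)\le\frac{9s}{n\delta}+\frac{\Lambda\sqrt n}s. \tag{7}$$

**Step 5: Near-ties between low and high scores are rare.** Now condition instead on $(\mathbf X,\mathbf b,\mathbf Z)$. By our sampling assumption, $D$ has the same law as it has given $(\mathbf X,\mathbf b)$. Define

$$\Gamma(D)=\max_{\sigma:\ \Xi_{\mathbf Z}(\sigma)>2s-1}J_{\mathbf Z}(\sigma)\ -\max_{\sigma:\ \Xi_{\mathbf Z}(\sigma)\le s}J_{\mathbf Z}(\sigma).$$

Set $\Gamma=-\infty$ if either set contains no feasible list. For $t\ge0$,

$$\Gamma(D+t\Xi_{\mathbf Z})\ge\Gamma(D)+t(s-1).$$

Let $\mathcal B=\{-2\Lambda\le\Gamma(D)\le0\}$. For every $t>2\Lambda/(s-1)$, regularity gives

$$\mathbb P(\mathcal B)\le\mathbb P\big(\Gamma(D+t\Xi_{\mathbf Z})>0\big)-\mathbb P\big(\Gamma(D)>0\big)\le Lt\sqrt n.$$

Since $s\ge2$, it follows that

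$$\mathbb P(\mathcal B)\le\frac{4L\Lambda\sqrt n}s. \tag{8}$$

**Step 6: The two rankers agree.** Suppose that $nA\le s$. Suppose also that some $\mathbf z'$ differing from $\mathbf Z$ in one coordinate has $\Xi_{\mathbf z'}(r_{\mathbf z'})>2s$. Then (1) and the optimality of $r_{\mathbf z'}$ give

$$\Xi_{\mathbf Z}(r_{\mathbf z'})>2s-1,\qquad J_{\mathbf Z}(r_{\mathbf z'})\ge J_{\mathbf Z}(r)-2\Lambda.$$

Since $r$ is a global maximizer and $\Xi_{\mathbf Z}(r)\le s$, the event $\mathcal B$ occurs.

Consequently, on $\{nA\le s\}\setminus\mathcal B$, the distribution $\mu_{\mathbf z}$ is the point mass at $r_{\mathbf z}$ both for $\mathbf z=\mathbf Z$ and for all its one-coordinate modifications. On this event, $Q=n\Delta+n/(4s)\ge n\Delta$. Adding (7) and (8) proves (4). □

**COROLLARY 1 (CAUSAL VERDICTS).** *Each of the following holds with probability at least $1-\alpha$.*

- ***Pass.*** *Let the ranker be regular, with a bonus as in (2). If Algorithm 1 passes, then*
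$$\Delta<\max\Big\{\frac{18c_\alpha}{\alpha},\ \frac{144K}{\alpha^2\sqrt n}\Big\}.$$
- ***Fail.*** *Let the ranker be arbitrary. If Algorithm 1 fails, then redrawing the protected attributes replaces at least $n(C(r)-c_\alpha)/2$ members of some top-$k$ set.*

*Proof.* For the first claim, combine (2) with Theorem 2 at $a=c_\alpha$. At the stated value of $\delta$, each term is at most $\alpha/2$.

For the second, $\|\mathbf 1_{Z_i}-p_i\|_1\le2$. Hence $n|C(r)-C(r_{\mathbf Z'})|$ is at most the size of the largest symmetric difference between corresponding top-$k$ sets. That size is twice the number of members replaced. Now apply (3). □

In the binary running example, passing thus certifies that a flip moves a person by $O(\sqrt n)$ of the $n$ positions on average, whatever the listwise term $D_0$ is.

## 6 CONCLUSIONS

For rankers that optimize an objective with individual protected bonuses, the causal reading of a conditional independence audit does not require faithfulness. With noise in the objective, it has a quantitative form that needs only one list. The worst-case probability of missing an effect $\delta$ has order $\min\{1,(L/(\delta\sqrt n))^{1/2}\}$ for $L\ge1$ (Theorem 3). In particular, the noise assumption cannot be dropped.

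The certificate requires bounds on $L$ and $\Lambda$, a model for $P(Z\mid X)$, and hidden inputs that are independent of $\mathbf Z$ given $\mathbf X$. Its numerical constants are conservative and are informative only for very long lists. Hard quotas on $\mathbf Z$ lie outside Definition 1, and we leave them open.

## A APPENDIX

**THEOREM 3 (OPTIMAL MISS PROBABILITY).** *Let $L\ge1$ and $4/n\le\delta\le1/27$, and put*

$$\beta=\min\Big\{1,\ \Big(\frac L{\delta\sqrt n}\Big)^{1/2}\Big\}.$$

*Call a possibly randomized audit of $(\mathbf X,\mathbf Z,r)$ valid if it passes every blind ranker with probability at least $1-\alpha$.*

*(a) For each bonus $u$ valued in $[0,1]$, the audit that passes when $A\le\sqrt{\log(1/\alpha)/(2n)}$ is valid. For every $(L,1)$-regular ranker with this bonus,*

$$\mathbb P(\text{pass},\ \Delta\ge\delta)\le\big(14+9\sqrt{\log(1/\alpha)/2}\big)\,\beta.$$

*(b) There is an $(L,1)$-regular ranker with uniform binary attributes such that every valid audit, even one that knows $u$, satisfies*

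$$\mathbb P(\text{pass},\ \Delta\ge\delta)\ge\frac{1-\alpha}{1212}\,\beta.$$

*Proof.* (a) Validity follows from (T1), conditionally on $(\mathbf X,H)$. The bound is trivial if $\beta=1$. Otherwise $1/(\delta\sqrt n)\le\beta$ and $K\le5L$, and Theorem 2 applies.

(b) *Construction.* Let $k=\lceil8\delta n\rceil$, so that $32\le k\le9\delta n\le n/3$. Take $X_i=i$, $b_i=1$, and $Z_i$ uniform on $\{-1,1\}$. Call the individuals $2,5,\dots,3k-1$ *active*. Set

$$u(x,z,j)=\tfrac12\big(1+z\operatorname{sgn}(x-j)\big)$$

for active $x$, and $u=1/2$ otherwise.

For $v\in\{-1,1\}^k$, let $\sigma_v$ be obtained from the identity list as follows. Individual $3i-1$ swaps with the neighbor above if $v_i=1$, and with the neighbor below if $v_i=-1$. Write $z\in\{-1,1\}^k$ for the active attributes. Then $\Xi_{\mathbf z}(\sigma_v)=\langle z,v\rangle/2$ and $\Xi_{\mathbf z}(\mathrm{id})=0$.

The hidden state consists of a standard Gaussian vector $N\in\mathbb R^k$ and uniform sign vectors $V_1,\dots,V_M$, all independent. Put $\varsigma=\sqrt{k/n}/L\le1$, and define

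$$D(\mathrm{id})=0,\qquad D(\sigma_{V_l})=\tfrac12\big(\varsigma\langle N,V_l\rangle-c\big).$$

All other lists are infeasible. The constants $M$ and $c$ are chosen below. Adding $t\Xi_{\mathbf z}$ amounts to shifting $N$ by $tz/\varsigma$. This costs at most $t\sqrt k/\varsigma=Lt\sqrt n$ in total variation, so the ranker is $(L,1)$-regular.

*A hidden effect.* Let $y=z+\varsigma N$ and $W=\max_l\langle y,V_l\rangle$. Consider the event

$$\mathcal E=\{c-1\le W<c\}\cap\Big\{\max_l\langle z,V_l\rangle\le k/2\Big\}.$$

On $\mathcal E$, the output is the identity. A vector $V_l$ attaining $W$ disagrees with $z$ in at least $k/4$ coordinates. Flipping any one of these attributes raises $\langle y,V_l\rangle$ by $2$, so the output changes. By Lemma 1, the effect of that flip is positive, and hence equals $1$. Each flip has weight $1/2$ in Definition 2, so $\Delta\ge k/(8n)\ge\delta$.

Multiplying coordinate $i$ of $N$ and of every $V_l$ by $z_i$ preserves their joint law. Thus $\mathcal E$ is independent of $\mathbf Z$. A valid audit passes the blind ranker $r\equiv\mathrm{id}$ with probability at least $1-\alpha$. Therefore

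$$\mathbb P(\text{pass},\ \Delta\ge\delta)\ge(1-\alpha)\,\mathbb P(\mathcal E).$$

It remains to bound $\mathbb P(\mathcal E)$, for which we may fix $z$.

*Choice of $M$.* Let $G_M(y)=\mathbb E_V\max_{l\le M}\langle y,V_l\rangle$. This function is subadditive in $y$, so by (T3) it is $\sqrt{2\log M}$-Lipschitz. Put

$$\ell=\big\lfloor\min\{k/16,\ L\sqrt n\}\big\rfloor,\qquad\omega=\max\Big\{1,\ \Big(\frac k{L\sqrt n}\Big)^{1/2}\Big\}.$$

We have $G_1=0$. Since $\mathbb E\|y\|_2\le\sqrt{2k}$, (T3) gives $\mathbb EG_{2^\ell}(y)\le2\sqrt{k\ell}$. By telescoping, some $M\in\{1,2,4,\dots,2^{\ell-1}\}$ satisfies

$$\mathbb E[G_{2M}(y)-G_M(y)]\le2\sqrt{k/\ell}.$$

Fix this $M$, and let $W'$ be a conditionally independent copy of $W$ given $y$. Then

$$\mathbb E|W-G_M(y)|\le\mathbb E|W-W'|=2\,\mathbb E[G_{2M}(y)-G_M(y)]\le4\sqrt{k/\ell}.$$

By (T2), $\mathbb E|G_M(y)-\mathbb EW|\le\varsigma\sqrt{2\ell}$. Since $k/\ell\le32\omega^2$ and $\varsigma^2\ell\le\omega^2$, we obtain $\mathbb E|W-\mathbb EW|\le25\omega$.

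*Choice of $c$.* By Markov's inequality, $W$ lies in a fixed open interval of length $100\omega$ with probability at least $1/2$. By (T1), the second condition in $\mathcal E$ fails with probability at most $Me^{-k/8}\le e^{-k/16}<1/4$. Cover the interval by at most $101\omega$ half-open unit intervals. One of them, $[c-1,c)$, gives

$$\mathbb P(\mathcal E)\ge\frac1{404\,\omega}\ge\frac\beta{1212},$$

where the last step uses $k\le9\delta n$. □

For the last result, we recall Algorithm 1 of [10]. Take fixed kernels bounded by $1$, with feature maps $\phi_X,\phi_Z,\phi_R$ and Gram matrices $\mathbf K_X,\mathbf K_Z,\mathbf K_R$. For a ridge parameter $\lambda>0$, put

$$\mathbf R_X=\mathbf I-\mathbf K_X(\mathbf K_X+n\lambda\mathbf I)^{-1},\qquad\mathbf P=\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad\mathbf M=\mathbf R_X\mathbf P\mathbf R_X.$$

The algorithm's double-centered distance matrices equal $-2\mathbf P\mathbf R_X\mathbf K\mathbf R_X\mathbf P$ for $\mathbf K\in\{\mathbf K_Z,\mathbf K_R\}$. Their Frobenius inner product, divided by $n^2$, is $\mathrm{dCov}$. The PAS is the cosine of the angle between them, taken to be zero if either vanishes. Define

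$$\zeta_i=\phi_Z(Z_i)-\mathbb E[\phi_Z(Z_i)\mid X_i],\qquad\rho^2=\frac1n\sum_i\Big\|\sum_l\mathbf M_{il}\,\phi_Z(Z_l)-\zeta_i\Big\|^2.$$

The residualization error $\rho$ does not involve the ranker.

**THEOREM 4 (CAUSAL GUARANTEE FOR THE PAS).**

*(a) Let the ranker be $(L,\Lambda)$-regular, with $u(x,z,j)=\langle\Theta,\phi_Z(z)\otimes\phi_R(j)\rangle$. For all $s\ge0$ and $t,\delta>0$,*

$$\mathbb P(\mathrm{PAS}\le s^2,\ \Delta\ge\delta)\le\frac{9\|\Theta\|(s+t)}\delta+6\Big(\frac K{\delta\sqrt n}\Big)^{1/2}+\frac{\mathbb E\rho^2}{t^2}.$$

*(b) Every blind ranker satisfies $\mathbb E\,\mathrm{dCov}\le8(\mathbb E\rho^2+1/n)$.*

*(c) If $\mathbb E[\phi_Z(Z)\mid X=x]=\Psi\phi_X(x)$ for a Hilbert–Schmidt operator $\Psi$, then*

$$\mathbb E\rho^2\le\frac\lambda4\|\Psi\|_{\rm HS}^2+\frac{2/\lambda+1}n.$$

*Proof.* Define

$$\Sigma=\frac1n\sum_i\zeta_i\otimes\phi_R(r(i)),\qquad\widehat\Sigma=\frac1n\sum_{i,l}\mathbf M_{il}\,\phi_Z(Z_l)\otimes\phi_R(r(i)).$$

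The triangle and Cauchy–Schwarz inequalities give $\|\widehat\Sigma-\Sigma\|\le\rho$. Expanding the squared norm gives

$$\mathrm{dCov}=\frac4{n^2}\operatorname{tr}(\mathbf K_R\mathbf M\mathbf K_Z\mathbf M)=4\|\widehat\Sigma\|^2.$$

Both $\mathbf P$ and $\mathbf R_X$ are contractions, and $\|\mathbf K\|_F\le n$. Each centered distance matrix therefore has Frobenius norm at most $2n$. Hence $\mathrm{dCov}\le4\,\mathrm{PAS}$, that is, $\|\widehat\Sigma\|\le\sqrt{\mathrm{PAS}}$.

(a) We have $A=\langle\Theta,\Sigma\rangle\le\|\Theta\|(\sqrt{\mathrm{PAS}}+\rho)$. Apply Theorem 2 with $a=\|\Theta\|(s+t)$, and bound $\mathbb P(\rho>t)$ by Markov's inequality.

(b) Given $(\mathbf X,H)$, the list is fixed and the $\zeta_i$ are independent and centered, with $\mathbb E\|\zeta_i\|^2\le1$. Thus $\mathbb E\|\Sigma\|^2\le1/n$. Now use $\mathrm{dCov}\le8(\rho^2+\|\Sigma\|^2)$.

(c) Since $\phi_Z(Z_l)=\Psi\phi_X(X_l)+\zeta_l$, the bias–variance decomposition gives

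$$n\,\mathbb E[\rho^2\mid\mathbf X]\le\|\Psi\|_{\rm HS}^2\,\|\mathbf R_X\mathbf K_X\mathbf R_X\|_{\rm op}+\|\mathbf I-\mathbf M\|_F^2.$$

The operator norm is at most $\sup_{x\ge0}x(n\lambda)^2/(x+n\lambda)^2=n\lambda/4$. Finally, $0\preceq\mathbf M\preceq\mathbf I$, so

$$\|\mathbf I-\mathbf M\|_F^2\le\operatorname{tr}(\mathbf I-\mathbf M)\le2\operatorname{tr}(\mathbf I-\mathbf R_X)+1\le\frac{2\operatorname{tr}\mathbf K_X}{n\lambda}+1\le\frac2\lambda+1.\qquad\square$$
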